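# The limits of model ambiguity in information-monotone risk measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-period acceptability functional is information-monotone if refining the filtration never lowers its value. We study normalized concave functionals on an atomless probability space that are both information-monotone and time consistent, without assuming version-independence (law invariance). Let $U_s$ be the valuation of payoffs that are revealed all at once at date $s\le T$. If $s\le T-2$ and $U_s$ has the Fatou property but is not an expectation, then $U_{s+2}$ values large positions asymptotically at no more than their worst case under each model of $U_s$. For compositions of conditional mappings with the Lebesgue property, version-independence becomes a consequence: $U_1,\dots,U_{T-2}$ are version-independent under one common probability measure. In the positively homogeneous case, all mappings but the last two are conditional expectations under that measure.

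Ambiguity can survive at date $T-1$. A functional with the Fatou property occurs as $U_{T-1}$, with conditional mappings that are uniformly Lipschitz in some conditional $L_p$-norm, $p<\infty$, if and only if the densities of its models are uniformly bounded above and away from zero and have sequential Rademacher complexity $O(\sqrt n)$. This yields coherent information-monotone compositions of two mappings, neither of which is an expectation or an essential infimum.

**Key words:** Acceptability functional, information monotonicity, time consistency, model ambiguity, rectangular hull, version-independence, martingale type

## 1 Introduction

Coherent and convex risk functionals evaluate a position under a set of probability models [2, 12]. Stress tests and distributionally robust optimization are of this form, and in general they are not determined by the distribution of the position under any single model. Over several periods one asks for time consistency, which makes dynamic programming possible. Pflug and Römisch [17] added the requirement of information monotonicity: a position should not become acceptable because information is ignored. They showed that the nested average value-at-risk violates it. They also gave two kinds of monotone compositions, those starting with an expectation and the entropic ones, and suggested that there are essentially no others. We ask how much model ambiguity the two requirements allow.

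Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless and payoffs belong to $L_\infty=L_\infty(\mathcal F)$. Sets and σ-fields are taken modulo null sets, and an *event* is a set of positive probability. A *conditional acceptability mapping* given $\mathcal G\subseteq\mathcal F$ is a mapping $V:L_\infty\to L_\infty(\mathcal G)$ with the following properties.

(A1) *Translation-equivariance.* $V(0)=0$ and $V(Y+X)=V(Y)+X$ for $X\in L_\infty(\mathcal G)$.

(A2) *Concavity.* $V(\lambda Y+(1-\lambda)Y')\ge\lambda V(Y)+(1-\lambda)V(Y')$ for $\lambda\in[0,1]$.

(A3) *Monotonicity.* $V(Y)\le V(Y')$ whenever $Y\le Y'$.

For trivial $\mathcal G$ we speak of an *acceptability functional*. A *multi-period functional* assigns an acceptability functional $\mathcal A(\cdot\,;\mathfrak F)$ to every filtration $\mathfrak F=(\mathcal F_0,\dots,\mathcal F_T)$ with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. The two requirements read as follows.

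(TC) **Time consistency.** For every $\mathfrak F$ and $0<t<T$ there is a conditional acceptability mapping $\mathcal A_t^{\mathfrak F}$ given $\mathcal F_t$ such that $\mathcal A(Y;\mathfrak F)=\mathcal A(\mathcal A_t^{\mathfrak F}(Y);\mathfrak F)$ for all $Y$.

(IM) **Information monotonicity.** If $\mathcal F_t\subseteq\mathcal F'_t$ for all $t$, then $\mathcal A(\cdot\,;\mathfrak F)\le\mathcal A(\cdot\,;\mathfrak F')$.

A *system* is a family $V(\cdot\,|\mathcal G)$ of conditional acceptability mappings, one for each $\mathcal G$. The main examples of (TC) are the *compositions*

$$\mathcal A(Y;\mathfrak F)=\mathcal A_0\circ\mathcal A_1(\cdot\,|\mathcal F_1)\circ\dots\circ\mathcal A_{T-1}(\cdot\,|\mathcal F_{T-1})(Y)$$

of a functional $\mathcal A_0=\mathcal A_0(\cdot\,|\mathcal F_0)$ and systems $\mathcal A_1,\dots,\mathcal A_{T-1}$. Compositions depend on a cash-flow process only through its sum [17, (19)], so we work with final payoffs. Condition (TC) is more general, since it allows the mappings to be tuned to the whole filtration.

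Earlier rigidity results assume either version-independence or indifference to information. Kupper and Schachermayer [14] showed that relevant, law invariant, time-consistent risk measures are entropic. Beiglböck, Pesenti and Sylvestre [3] described, under Fatou regularity, those that depend only on the adapted law. Kovacevic and Pflug [13] gave a criterion for a given composition of positively homogeneous mappings to satisfy (IM). They deduced that among distortion functionals only compositions of expectations and essential infima qualify. Cohen [7] and Berton, Doldi and Maggis [4] dispense with version-independence, but require one fixed functional to be consistent with all filtrations, which amounts to equality in (IM). Related questions for preferences are studied in [9, 16, 22].

We assume neither. Let $\mathfrak F^s$ be the filtration that is trivial before date $s$ and equals $\mathcal F$ from date $s$ on, and put

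$$U_s:=\mathcal A(\cdot\,;\mathfrak F^s),\qquad s=1,\dots,T .$$

For a composition, $U_s=\mathcal A_{s-1}(\cdot\,|\mathcal F_0)$. Under (IM) we have $U_1\ge\dots\ge U_T$, and every $\mathcal A(\cdot\,;\mathfrak F)$ lies between $U_T$ and $U_1$.

Our first result is that under (TC) and (IM), two distinct models at date $s$ force worst-case valuation of large positions at date $s+2$ (Theorem 3.2). For compositions in which $U_T$ has the Lebesgue property, the same mechanism produces a single probability measure under which $U_1,\dots,U_{T-2}$ are version-independent (Theorem 3.4). If $U_T$ is also positively homogeneous, all mappings but the last two are conditional expectations under this measure (Corollary 3.3). For these stages the suggestion of [17] is thus confirmed without any distributional assumption.

For the last two stages it fails. Under a uniform $L_p$-bound on the conditional mappings, Theorem 4.6 identifies the functionals with the Fatou property that occur as $U_{T-1}$. The criterion is a $\sqrt n$-bound on a complexity measure from online learning. Among sets of densities that are uniformly bounded above and away from zero, finite sets and uniformly Hölder families pass the test. A family of stress events passes exactly when its Littlestone dimension is finite. Nonlinear coherent functionals that are version-independent under $\mathbb P$ always fail it, so the phenomenon cannot be seen within that class.

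Section 2 shows how sets of models grow when information is removed. Section 3 proves the rigidity results. Section 4 treats the last two periods and gives examples.

## 2 Conditional mappings, models and rectangular hulls

By (A1) and (A3), a conditional acceptability mapping $V$ given $\mathcal G$ is 1-Lipschitz on $L_\infty$. It is also *local*: if $Y=Y'$ on $B\in\mathcal G$, then $|Y-Y'|\le c\mathbb 1_{B^c}$ for some constant $c$, and hence $V(Y)=V(Y')$ on $B$.

A *model* is a probability measure $Q\ll\mathbb P$. For an acceptability functional $U$ and $X\in L_\infty$ put

$$\alpha(Q;X):=\sup_{Y}\{U(Y)-U(X)-\mathbb E_Q(Y-X)\}\in[0,\infty].$$

The set of *models of $U$* is $\mathcal Q(U)=\{Q:\alpha(Q;0)<\infty\}$. It contains the set $\partial U(X)=\{Q:\alpha(Q;X)=0\}$ of supergradients at any $X$. If $U$ is positively homogeneous (*coherent*), then $\mathcal Q(U)=\partial U(0)$.

The functional $U$ has the *Fatou property* if $U(Y)=\inf_{Q}\{\mathbb E_QY+\alpha(Q;0)\}$ for all $Y$; see [12] for equivalent forms. It has the *Lebesgue property* if it is continuous along uniformly bounded sequences that converge in probability. The entropic functional has the Lebesgue property. So does every acceptability functional that is finite on some $L_p$, $p<\infty$ [20, Proposition 3.1].

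**Lemma 2.1** *Let $U\le U'$ be acceptability functionals. Suppose that for each $\lambda>0$ we have $U(-\lambda\mathbb 1_D)\to0$ as $\mathbb P(D)\to0$, as is the case if $U$ has the Lebesgue property. Then every $\partial U'(X)$ is nonempty, and for every $r$ the set $\bigcup_{\|X\|_\infty\le r}\partial U'(X)$ is uniformly absolutely continuous with respect to $\mathbb P$. Moreover, $U'$ has the Fatou and the Lebesgue property.*

**Proof.** Being concave and norm continuous, $U'$ has a supergradient $\mu\in L_\infty^*$ at $X$. By (A1) and (A3), $\mu$ is a finitely additive probability. Any such $\mu$ satisfies

$$U(-\lambda\mathbb 1_D)\le U'(-\lambda\mathbb 1_D)\le2\|X\|_\infty-\lambda\mu(D).$$

Choosing first $\lambda$ large and then $\mathbb P(D)$ small gives uniform absolute continuity. In particular $\mu$ is a model, and the Fatou property follows. Finally, $|U'(X)-U'(X')|$ is at most the supremum of $\mathbb E_Q|X-X'|$ over $Q\in\partial U'(X)\cup\partial U'(X')$. This gives the Lebesgue property. □

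For models $Q,Q'$ with $Q'(B)>0$, their *pasting at $B$* is

$$Q\otimes_BQ':=Q(\,\cdot\setminus B)+Q(B)\,Q'(\cdot\,|B).$$

The next lemma is a form of the well-known link between time consistency and stability under pasting [8, 10].

**Lemma 2.2** *Let $U=U\circ V$, where $V$ is a conditional acceptability mapping given $\mathcal G$. Let $B$ be an atom of $\mathcal G$, let $V_B(Y)$ be the value of $V(Y)$ on $B$, and let $X,X'\in L_\infty(\mathcal G)$. If $Q,Q'\in\mathcal Q(U)$ and $Q'(B)>0$, then*

$$V_B(Y)\le\mathbb E_{Q'}(Y|B)+\frac{\alpha(Q';X')}{Q'(B)}\qquad(Y\in L_\infty),\tag{1}$$

$$\alpha(Q\otimes_BQ';X)\le\alpha(Q;X)+\frac{Q(B)}{Q'(B)}\,\alpha(Q';X').\tag{2}$$

*In particular, $\mathcal Q(U)$ and $\partial U(X)\cup\partial U(X')$ are stable under pasting at atoms of $\mathcal G$.*

**Proof.** Put $W=(Y-V_B(Y))\mathbb 1_B$. Locality gives $V(X'+W)=X'$ and $V(Y-W)=V(Y)$. By the first identity $U(X'+W)=U(X')$. Hence $-\mathbb E_{Q'}W\le\alpha(Q';X')$, which is (1). By the second,

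$$U(Y)=U(Y-W)\le U(X)+\mathbb E_Q(Y\mathbb 1_{B^c})+Q(B)V_B(Y)-\mathbb E_QX+\alpha(Q;X).$$

Since $X$ is constant on $B$, it has the same expectation under $Q$ and $Q\otimes_BQ'$. Inserting (1) gives (2). □

For a set $\mathcal Q$ of models write $\mathcal Q|B=\{Q(\cdot\,|B):Q\in\mathcal Q,\ Q(B)>0\}$.

**Definition 2.3** *The rectangular hulls $\mathcal R_B(\mathcal Q)$, indexed by the events $B$, are the smallest sets with the following two properties. First, $\mathcal Q|B\subseteq\mathcal R_B(\mathcal Q)$. Second, if the events $B_1,\dots,B_k$ partition $B$, if $Q\in\mathcal Q|B$, and if $R_i\in\mathcal R_{B_i}(\mathcal Q)$ whenever $Q(B_i)>0$, then*

$$\sum_{i:\,Q(B_i)>0}Q(B_i)\,R_i\in\mathcal R_B(\mathcal Q).\tag{3}$$

An element of $\mathcal R_B(\mathcal Q)$ is thus obtained from a finite scenario tree with root $B$ by choosing a model at each node. The model supplies the transition probabilities at an inner node and the conditional distribution at a leaf. Trees of any depth are allowed.

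Let $\mathcal G_B$ be the σ-field of all sets that contain $B$ or are disjoint from it. It reveals everything outside $B$ and nothing inside. Notice that $\mathcal G_\Omega$ is trivial and that $\mathcal G_C\subseteq\mathcal G_B$ for $B\subseteq C$.

**Proposition 2.4** (**Propagation**) *Let $C$ be an event. For each $\mathcal G\supseteq\mathcal G_C$ let $\mathcal D(\mathcal G)$ be a set of models that is stable under pasting at atoms of $\mathcal G$, and suppose that $\mathcal D(\mathcal G)$ decreases as $\mathcal G$ increases. Then for every event $B\subseteq C$,*

$$\mathcal R_B(\mathcal D(\mathcal F))\subseteq\mathcal D(\mathcal G_B)|B\subseteq\mathcal D(\mathcal G_C)|B .$$

**Proof.** The second inclusion is clear, and so is $\mathcal D(\mathcal F)|B\subseteq\mathcal D(\mathcal G_B)|B$. We proceed by induction along (3). Let $Q\in\mathcal D(\mathcal F)$ with $Q(B)>0$, and suppose that $R_i=Q_i(\cdot\,|B_i)$ with $Q_i\in\mathcal D(\mathcal G_{B_i})$.

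The sets $B_i$ are atoms of $\mathcal G=\bigcap_i\mathcal G_{B_i}$, and $\mathcal G_B\subseteq\mathcal G\subseteq\mathcal G_{B_i}$. So $Q$ and all $Q_i$ belong to $\mathcal D(\mathcal G)$. Pasting the $Q_i$ into $Q$ one after another gives an element of $\mathcal D(\mathcal G)\subseteq\mathcal D(\mathcal G_B)$. Its conditional distribution on $B$ is $\sum_iQ(B_i|B)R_i$. □

For $0<s<T$ let $\mathfrak F^s(\mathcal G)$ be the filtration that is trivial before $s$, equals $\mathcal G$ at $s$, and equals $\mathcal F$ afterwards. Then $\mathfrak F^s(\mathcal F)=\mathfrak F^s$ and $\mathfrak F^s(\mathcal G_\Omega)=\mathfrak F^{s+1}$. Under (TC) and (IM), Lemma 2.2 shows that Proposition 2.4 applies to $\mathcal D(\mathcal G)=\mathcal Q(\mathcal A(\cdot\,;\mathfrak F^s(\mathcal G)))$. Hence for all events $B$,

$$\mathcal R_B(\mathcal Q(U_s))\subseteq\mathcal Q\big(\mathcal A(\cdot\,;\mathfrak F^s(\mathcal G_B))\big)\big|B\subseteq\mathcal Q(U_{s+1})|B .\tag{4}$$

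A delay of one period therefore brings in the rectangular hull over trees of arbitrary depth.

## 3 Information and ambiguity over three periods

We show that taking the rectangular hull twice turns any disagreement between two models into the worst case. The first hull contains measures that bias a fair coin, by the mechanism known as dilation [21]. The second hull uses such coins to drive a random walk into a prescribed event. Random walks also underlie the rigidity proof in [14].

**Proposition 3.1** (**Collapse**) *Let $Q_1,Q_2$ be models that give $C$ positive mass and satisfy $Q_1(\cdot\,|C)\ne Q_2(\cdot\,|C)$. Let $\mathcal Q'$ be a set of models with $\mathcal R_B(\{Q_1,Q_2\})\subseteq\mathcal Q'|B$ for all events $B\subseteq C$. Then*

$$\sup\{R(D):R\in\mathcal R_C(\mathcal Q')\}=1\qquad\text{for every }D\subseteq C\text{ with }Q_1(D)>0 .$$

**Proof.** We may assume $Q_1(C)=Q_2(C)=1$. Choose a finite partition of $C$ into *cells* such that $D$ is a union of cells and $Q_1,Q_2$ differ on some cell. By Lyapunov's convexity theorem, any set can be halved simultaneously for $Q_1$ and $Q_2$. Repeated halving of the cells gives the binary digits of a random variable $\xi$ that, under both models, is uniform on $[0,1]$ and independent of the cell.

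A *node* is a set

$$B=\bigcup_c\big(c\cap\{\xi\in I_c\}\big),$$

where the Borel sets $I_c\subseteq[0,1]$ have a common length $x>0$ for cells $c\subseteq D$ and a common length $y>0$ for the other cells. Call $w=x/y$ its *ratio*. The set $C$ is a node of ratio 1.

The vector $q_i^w=(Q_i(c|B))_c$ arises from $(Q_i(c))_c$ by multiplying the entries in $D$ by $w$ and normalizing. This operation is injective, so $q_1^w\ne q_2^w$ for all $w>0$. Fix $L>1$. By compactness there is $\beta\in(0,1]$ such that for each $w\in[\frac12,L]$ some set $E$ of cells satisfies

$$q_1^w(E)+q_2^w(E^c)\ge1+\beta .$$

Fix $\eta\in(0,\beta/8]$. Let $B$ be a node of ratio $w\in[\frac12,L]$, with $E$ as above. Cut each $I_c$ into halves $I_c',I_c''$ of equal length. This splits $B$ into nodes $B',B''$ of ratio $w$ with $Q_1(B'|B)=\frac12$. Therefore

$$R_B:=\tfrac12Q_1(\cdot\,|B')+\tfrac12Q_2(\cdot\,|B'')\in\mathcal R_B(\{Q_1,Q_2\})\subseteq\mathcal Q'|B .$$

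Now split $B$ in a second way. Choose $I_c^+\subseteq I_c$ of relative length $\frac12+\eta$ if $c\subseteq D$ and $\frac12-\eta$ otherwise. Do this so that $I_c^+$ covers at least the fraction $1-2\eta$ of $I_c'$ if $c\in E$, and of $I_c''$ if $c\notin E$. The sets $I_c^+$ and $I_c\setminus I_c^+$ define nodes $B^+$ and $B^-$ with ratios $we^{h}$ and $we^{-h}$, where $e^h=(1+2\eta)/(1-2\eta)$. Moreover,

$$R_B(B^+)\ge\tfrac12(1-2\eta)\big(q_1^w(E)+q_2^w(E^c)\big)\ge\tfrac12+\tfrac\beta4 .\tag{5}$$

Start at $C$ and split nodes into $B^+,B^-$ until the ratio leaves $[\frac12,L]$ or depth $n$ is reached. Use $R_B$ at inner nodes and $Q_1(\cdot\,|B)$ at leaves. This defines $R\in\mathcal R_C(\mathcal Q')$.

Under $R$, the quantity $S=h^{-1}\log w$ starts at 0 and makes steps $\pm1$, with upward probability at least $\frac12+\frac\beta4$ by (5). With $\theta=(2-\beta)/(2+\beta)<1$, the process $\theta^S$ is a supermartingale. So the ratio falls below $\frac12$ with probability at most $\theta^{(\log2)/h}$. The drift of $S$ is at least $\beta/2$ per step, so the expected number of steps is at most $m=\frac2\beta(1+h^{-1}\log L)$. On a leaf $B$ of ratio above $L$ we have $Q_1(D|B)\ge LQ_1(D)/(LQ_1(D)+1)$. Altogether,

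$$R(D)\ge\Big(1-\theta^{(\log2)/h}-\frac mn\Big)\frac{LQ_1(D)}{LQ_1(D)+1}.$$

Let $n\to\infty$, then $\eta\to0$, and finally $L\to\infty$. □

**Theorem 3.2** (**Dichotomy**) *Let $\mathcal A$ satisfy (TC) and (IM), let $1\le s\le T-2$, and let $U_s$ have the Fatou property. If $U_s$ is not the expectation under a model, then*

$$\lim_{\lambda\to\infty}\frac{U_{s+2}(\lambda Y)}\lambda\le Q\text{-}\operatorname{ess\,inf}Y\qquad\text{for all }Q\in\mathcal Q(U_s),\ Y\in L_\infty .\tag{6}$$

*If, in addition, $U_{s+2}$ is coherent and $U_s$ has a model equivalent to $\mathbb P$, then $U_{s+2}=\operatorname{ess\,inf}$.*

**Proof.** The limit exists by concavity, and it is at most $\mathbb E_RY$ for every $R\in\mathcal Q(U_{s+2})$. By the Fatou property, $\mathcal Q(U_s)$ has at least two elements. Let $Q_1=Q$ and let $Q_2$ be another one.

By (4), Proposition 3.1 applies with $C=\Omega$ and $\mathcal Q'=\mathcal Q(U_{s+1})$. By (4) again, $\mathcal R_\Omega(\mathcal Q')\subseteq\mathcal Q(U_{s+2})$. For $y>Q\text{-}\operatorname{ess\,inf}Y$ there are thus models of $U_{s+2}$ that give $\{Y\le y\}$ probability arbitrarily close to 1. This proves (6). The last assertion follows because $U_{s+2}\ge\operatorname{ess\,inf}$. □

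**Corollary 3.3** *Let $T\ge3$ and let $\mathcal A$ satisfy (TC) and (IM). Suppose that $U_T$ is coherent with the Lebesgue property, or that $U_T(Y)\ge-K\|Y\|_p$ for some $K$, some $p<\infty$ and all $Y$. Then there is a model $Q$ such that $\mathcal A(\cdot\,;\mathfrak F)=\mathbb E_Q$ whenever $\mathcal F_{T-2}=\mathcal F$. If $\mathcal A$ is a composition, then $\mathcal A_0=\mathbb E_Q$ and*

$$\mathcal A_t(Y|\mathcal G)=\mathbb E_Q(Y|\mathcal G)\quad Q\text{-a.s.}\qquad\text{for all }1\le t\le T-3\text{ and all }\mathcal G .$$

**Proof.** In both cases $U_T(-\lambda\mathbb 1_D)/\lambda\to0$ as $\mathbb P(D)\to0$, uniformly in $\lambda>0$. By Lemma 2.1, $U_{T-2}$ has the Fatou property. For $s=T-2$, inequality (6) fails for $Y=-\mathbb 1_D$ if $D$ has small $\mathbb P$-probability and positive probability under the chosen model. Hence $U_{T-2}=\mathbb E_Q$ for some $Q$.

If $\mathcal F_{T-2}=\mathcal F$, then $\mathcal A(\cdot\,;\mathfrak F)\ge\mathbb E_Q$ by (IM). Equality holds because $\mathcal A(Y;\mathfrak F)+\mathcal A(-Y;\mathfrak F)\le0$. For a composition and $1\le t\le T-3$ we obtain

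$$\mathbb E_QY=\mathcal A(Y;\mathfrak F^t(\mathcal G))=U_t(\mathcal A_t(Y|\mathcal G))=\mathbb E_Q\,\mathcal A_t(Y|\mathcal G).$$

Apply this to $Y\mathbb 1_B$ with $B\in\mathcal G$ and use locality. □

Without homogeneity the early mappings may be nonlinear, as the entropic functional shows. They must nevertheless refer to one common model.

**Theorem 3.4** (**Version-independence**) *Let $T\ge3$, let $\mathcal A$ be a composition satisfying (IM), and let $U_T$ have the Lebesgue property. Then there is a model $Q$ with the following property. For every $t\le T-3$, every $\mathcal G$ (trivial if $t=0$) and every atom $B$ of $\mathcal G$ with $Q(B)>0$, the value of $\mathcal A_t(Y|\mathcal G)$ on $B$ depends only on the distribution of $Y$ under $Q(\cdot\,|B)$. In particular, $U_1,\dots,U_{T-2}$ are version-independent under $Q$.*

**Proof.** Lemma 2.1 applies to every $\mathcal A(\cdot\,;\mathfrak F)$. Choose $Q\in\partial U_1(0)$. Then $\mathcal A(\cdot\,;\mathfrak F)\le U_1\le\mathbb E_Q$, so $Q$ is a supergradient at 0 for every filtration.

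Fix $t$, $\mathcal G$ and $B$. For $\mathcal G\subseteq\mathcal H\subseteq\mathcal H'$ consider the filtration that is trivial before $t$, equals $\mathcal G,\mathcal H,\mathcal H'$ at the dates $t,t+1,t+2$, and equals $\mathcal F$ afterwards. Denote the corresponding functional by $U_{\mathcal H,\mathcal H'}$, and put $U=U_{\mathcal F,\mathcal F}$.

*Step 1: supergradients.* Let $C\subseteq B$ with $Q(C)>0$, so that $\mathcal G\subseteq\mathcal G_C$, and let $X$ be constant on $C$. We claim that on $C$ every $Q'\in\partial U(X)$ is a multiple of $Q$.

For $\mathcal G_C\subseteq\mathcal H\subseteq\mathcal H'$ the mappings after date $t$ leave $X$ unchanged, so $U_{\mathcal H,\mathcal H'}(X)=U(X)$. By (IM), the sets

$$\mathcal D(\mathcal H,\mathcal H'):=\partial U_{\mathcal H,\mathcal H'}(0)\cup\partial U_{\mathcal H,\mathcal H'}(X)$$

therefore decrease in both arguments. By Lemma 2.2 they are stable under pasting at atoms of $\mathcal H$ and of $\mathcal H'$. Apply Proposition 2.4 to $\mathcal D(\cdot,\mathcal F)$ and to $\mathcal D(\mathcal G_C,\cdot)$. This gives

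$$\mathcal R_{B'}(\mathcal D(\mathcal F,\mathcal F))\subseteq\mathcal D(\mathcal G_C,\mathcal F)|B'\quad(B'\subseteq C),\qquad\mathcal R_C(\mathcal D(\mathcal G_C,\mathcal F))\subseteq\mathcal D(\mathcal G_C,\mathcal G_C)|C .$$

Suppose that the claim fails for $Q'$. Then Proposition 3.1 applies to $Q,Q'\in\mathcal D(\mathcal F,\mathcal F)$. For each $D\subseteq C$ with $Q(D)>0$ it yields $Q''\in\mathcal D(\mathcal G_C,\mathcal G_C)$ with $Q''(D|C)\ge\frac12$. The model $Q\otimes_CQ''$ lies in $\mathcal D(\mathcal G_C,\mathcal G_C)$ and gives $D$ mass at least $Q(C)/2$. Since $\mathbb P(D)$ can be arbitrarily small, this contradicts Lemma 2.1.

Let $Y^C$ be obtained from $Y$ by replacing its values on $C$ by $\mathbb E_Q(Y|C)$. The claim, applied to $X=Y^C$ and some $Q'\in\partial U(Y^C)$, gives

$$U(Y)\le U(Y^C)+\mathbb E_{Q'}(Y-Y^C)=U(Y^C).\tag{7}$$

*Step 2: null sets of $Q$.* Let $N=B\cap\{dQ/d\mathbb P=0\}$. For $c\in\mathbb R$ let $Y_c$ equal $c$ on $N$ and $Y$ elsewhere. Choose events $D_n\subseteq B\setminus N$ with $\mathbb P(D_n)\to0$. Apply (7) with $C=N\cup D_n$ to the payoff that equals $c$ on $D_n$ and $Y$ elsewhere. By the Lebesgue property of $U$, in the limit

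$$U(Y)\le U(Y_c).\tag{8}$$

*Step 3: conclusion.* Let $u(Y)$ be the value of $\mathcal A_t(Y|\mathcal G)$ on $B$. If $Y,Y'$ vanish outside $B$, $u(Y)=0$ and $U(Y)\le U(Y')$, then

$$0=U(Y)\le U(Y')=U(u(Y')\mathbb 1_B)\le Q(B)\,u(Y').$$

By locality and (A1), inequalities (7) and (8) thus also hold with $u$ in place of $U$.

If $Y=Y'$ on $B\setminus N$, a sufficiently negative $c$ gives $u(Y)\le u(Y_c)\le u(Y')$, and by symmetry $u(Y)=u(Y')$. So $u$ is an acceptability functional on the atomless space $(B,Q(\cdot\,|B))$. By (7), on this space $u(Y)\le u(\mathbb E_Q(Y|\mathcal H))$ for all finite $\mathcal H$. This extends to all $\mathcal H$, since $\mathbb E_Q(Y|\mathcal H)$ is a uniform limit of conditional expectations of $Y$ on finite σ-fields. Cherny and Grigoriev [6] proved that an acceptability functional on an atomless space that never decreases under conditional expectations is version-independent. □

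## 4 The last two periods

Between the dates $T-1$ and $T$ the rectangular hull is taken only once. We now determine when a single hull stays bounded.

For a set $\mathcal Q$ of models with bounded densities, define

$$\operatorname{Rad}_n(\mathcal Q):=\sup\ 2^{-n}\sum_{e\in\{-1,1\}^n}\operatorname{ess\,sup}\sum_{k=1}^ne_k\,Z_k(e_1,\dots,e_{k-1}),\tag{9}$$

where each $Z_k(e_1,\dots,e_{k-1})$ ranges over the densities of models in $\mathcal Q$. This is the sequential Rademacher complexity of [19], with the states $\omega$ in the role of hypotheses.

**Definition 4.1** *The set $\mathcal Q$ has type 2 if there are constants $\kappa\ge1$ and $\rho>0$ such that*

$$\operatorname{ess\,sup}Z\le\kappa\operatorname{ess\,inf}Z\ \text{ for all its densities }Z,\qquad\operatorname{Rad}_n(\mathcal Q)\le\rho\sqrt n\ \text{ for all }n .$$

*It has type 2 on an event $C$ if $\mathcal Q|C$ is empty or has type 2 on the space $(C,\mathbb P(\cdot\,|C))$.*

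The name refers to martingale type in Banach spaces [18].

Let $1<p<\infty$. A system, or a functional satisfying (TC), is called *$p$-bounded* if there is one constant $K$ such that each of its conditional mappings $V$, given $\mathcal G$ say, satisfies

$$|V(Y)-V(Y')|\le K\,\mathbb E(|Y-Y'|^p\,|\,\mathcal G)^{1/p}.$$

This is the primal form of a conditional moment bound on dual densities, of the kind assumed in [17, Proposition 4.4]. Such mappings extend to $L_p$.

### 4.1 Necessity of type 2

For $R\in\mathcal R_B(\mathcal Q)$ let $M_R=dR/d\mathbb P(\cdot\,|B)$, and let $\operatorname{aff}(R)=\mathbb E(M_R^{1/2}|B)$ be the Hellinger affinity. The set $D_R=\{M_R>1\}$ satisfies

$$\mathbb P(D_R|B)\le\operatorname{aff}(R),\qquad R(D_R)\ge1-\operatorname{aff}(R).\tag{10}$$

The stopping argument in the next proof is of the kind that links Muckenhoupt weights to Carleson conditions, cf. [11].

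**Lemma 4.2** *Suppose that $\operatorname{aff}(R)\ge\delta>0$ for all events $B\subseteq C$ and all $R\in\mathcal R_B(\mathcal Q)$. Then $\mathcal Q$ has type 2 on $C$.*

**Proof.** After conditioning we may assume that $C=\Omega$ and that $\mathcal Q$ is nonempty. Let $Z$ be the density of $Q\in\mathcal Q$, and let $0<a<b$ be such that $\{Z\le a\}$ and $\{Z\ge b\}$ are events. Put $\gamma=(a/b)^{1/2}$, and choose an event $B$ within their union such that $\mathbb P(Z\ge b|B)=\gamma$. Then $Q(Z\le a|B)\le a/(\gamma b)=\gamma$. The Cauchy–Schwarz inequality on the two parts of $B$ gives $\delta\le\operatorname{aff}(Q(\cdot\,|B))\le2\gamma^{1/2}$. So the first condition of Definition 4.1 holds with $\kappa=16/\delta^4$.

Now fix $n$, densities as in (9), and $\eta>0$. For each $e$ choose an event $B_e$ on which the inner sum in (9) is within $\eta$ of its essential supremum. Since $\mathbb P$ is atomless, the $B_e$ can be taken disjoint and of equal probability. For the rest of the proof we condition $\mathbb P$ on their union.

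Put $(\varepsilon_1,\dots,\varepsilon_n)=e$ on $B_e$. The $\varepsilon_k$ are independent fair signs. Let $\mathcal H_k=\sigma(\varepsilon_1,\dots,\varepsilon_k)$, write $Z_k$ for the random variable $Z_k(\varepsilon_1,\dots,\varepsilon_{k-1})$, and define

$$a_k=\frac{\mathbb E(\varepsilon_kZ_k|\mathcal H_{k-1})}{\mathbb E(Z_k|\mathcal H_{k-1})}\in[-1,1],\qquad S_j=\sum_{j<k\le n}a_k^2 .$$

Since $Z_k\le\kappa$, the average in (9) is at most

$$\eta+\mathbb E\sum_k\varepsilon_kZ_k\le\eta+\kappa\,(n\,\mathbb ES_0)^{1/2}.\tag{11}$$

Start at an atom of $\mathcal H_j$ and choose at each subsequent inner node the model with density $Z_k$, and any model at the leaves. This gives an element of the rectangular hull whose density on $\mathcal H_n$ is $M=\prod_{k>j}(1+a_k\varepsilon_k)$. By Jensen's inequality and the hypothesis, $\mathbb E(M^{1/2}|\mathcal H_j)\ge\delta$.

On the other hand, $\frac12(\sqrt{1+a}+\sqrt{1-a})\le e^{-a^2/8}$ for $|a|\le1$, so $\mathbb E(M^{1/2}e^{S_j/8}|\mathcal H_j)\le1$. With $N=8\log(2/\delta)$ we get

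$$\delta\le e^{-N/8}+\mathbb P(S_j\le N|\mathcal H_j)^{1/2},\qquad\text{hence}\qquad\mathbb P(S_j\le N|\mathcal H_j)\ge\delta^2/4 .$$

Let $\Gamma=\max_j\|\mathbb E(S_j|\mathcal H_j)\|_\infty\le n$. Let $\tau$ be the first $k$ with $\sum_{j<i\le k}a_i^2>N$, and $\tau=n$ if there is none. Then $S_j\le N+1+S_\tau\mathbb 1_{\{S_j>N\}}$ and $\{S_j>N\}\in\mathcal H_\tau$. Consequently

$$\Gamma\le N+1+(1-\delta^2/4)\,\Gamma .$$

Thus $\mathbb ES_0\le4(N+1)/\delta^2$, and (11) completes the proof. □

Mere continuity already forces the condition piecewise.

**Proposition 4.3** *Let $T\ge2$, let $\mathcal A$ satisfy (TC) and (IM), and let $U_T$ have the Lebesgue property. Then $\Omega$ is a countable union of events on each of which $\mathcal Q=\partial U_{T-1}(0)$ has type 2.*

**Proof.** Apply Proposition 2.4 to the sets of supergradients at 0 of the functionals $\mathcal A(\cdot\,;\mathfrak F^{T-1}(\mathcal G))$. It gives $\mathcal R_\Omega(\mathcal Q)\subseteq\partial U_T(0)$, and the latter set is uniformly absolutely continuous by Lemma 2.1.

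By exhaustion it suffices to show that every event $C$ contains an event on which $\mathcal Q$ has type 2. Suppose that $C$ contains none. Then $Q(C)>0$ for some $Q\in\mathcal Q$. Fix $\delta\in(0,\frac12)$. By Lemma 4.2, every event in $C$ contains an event $B$ for which some $R\in\mathcal R_B(\mathcal Q)$ has $\operatorname{aff}(R)<\delta$. By exhaustion there are finitely many such pairs $(B_i,R_i)$, with disjoint $B_i$, such that $Q(\bigcup_iB_i)\ge Q(C)/2$.

Pasting the $R_i$ into $Q$ gives $R\in\mathcal R_\Omega(\mathcal Q)$. By (10), $D=\bigcup_iD_{R_i}$ satisfies $\mathbb P(D)\le\delta$ and $R(D)\ge Q(C)/4$. For small $\delta$ this is a contradiction. □

### 4.2 Construction of the last mapping

We first construct a measure of the disagreement between the models that is still unresolved given $\mathcal G$. For $\mathcal G\subseteq\mathcal G'$ put

$$\sigma_Z(\mathcal G,\mathcal G')=\mathbb E\big[(\mathbb E(Z|\mathcal G')-\mathbb E(Z|\mathcal G))^2\,\big|\,\mathcal G\big].$$

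The proof uses the method of extremal functions of Pisier [18] and Burkholder [5].

**Lemma 4.4** *Let the nonempty set $\mathcal Q$ have type 2, and let $\Gamma=4\rho^2$. There are random variables $v(\mathcal G)\in L_\infty(\mathcal G)$, one for each $\mathcal G$, such that*

$$0\le v(\mathcal G)\le\Gamma,\qquad v(\mathcal G)\ge\sigma_Z(\mathcal G,\mathcal G')+\mathbb E(v(\mathcal G')|\mathcal G)\tag{12}$$

*for all $\mathcal G\subseteq\mathcal G'$ and all densities $Z$ of models in $\mathcal Q$.*

**Proof.** *Step 1: an extremal function.* Write $N(f)=\operatorname{ess\,sup}f$. Fix an integer $m\ge1$ and put $\delta=2\rho/\sqrt m$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs on an auxiliary space. For $f\in L_\infty$ define

$$\Psi(f)=\sup\ \mathbb E_\varepsilon\Big[N\Big(f+\delta\sum_{k\le\tau}\varepsilon_kZ_k\Big)-\frac{\delta^2\tau}2\Big].$$

The supremum is over bounded stopping times $\tau\ge0$ and densities $Z_k$ from $\mathcal Q$ that depend on $\varepsilon_1,\dots,\varepsilon_{k-1}$.

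Cut time into blocks of length $m$. The function $N$ is sublinear, so it turns martingales into submartingales. By optional stopping, each block that is entered contributes at most $\operatorname{Rad}_m(\mathcal Q)$ in conditional expectation. At most $1+\tau/m$ blocks are entered. Hence

$$\mathbb E_\varepsilon N\Big(\delta\sum_{k\le\tau}\varepsilon_kZ_k\Big)\le\delta\rho\sqrt m\Big(1+\frac{\mathbb E_\varepsilon\tau}m\Big)=2\rho^2+\frac{\delta^2\,\mathbb E_\varepsilon\tau}2 ,$$

and so $\Psi(0)\le2\rho^2$. Thus $\Psi$ is finite, convex and 1-Lipschitz, and $\Psi\ge N$.

Prefixing one step to nearly optimal strategies shows that

$$\Psi(f)\ge\tfrac12\Psi(f+\delta Z)+\tfrac12\Psi(f-\delta Z)-\tfrac12\delta^2 .$$

Therefore $x\mapsto\Psi(f+xZ)-x^2/2$ is concave on the lattice $\delta\mathbb Z$. On that lattice it is bounded above by $\Psi(f)+b(f,Z)x$, where $b(f,Z)=(\Psi(f+\delta Z)-\Psi(f-\delta Z))/(2\delta)$. Using the convexity of $\Psi$ between lattice points, we obtain

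$$\Psi(f+xZ)\le\Psi(f)+b(f,Z)\,x+\tfrac12(x^2+\delta^2)\qquad(x\in\mathbb R).\tag{13}$$

The function $b(\cdot,Z)$ is bounded and continuous.

*Step 2: a bound along chains.* Let $d(\mathcal G,\mathcal G')$ be the essential supremum of the family $\sigma_Z(\mathcal G,\mathcal G')$, where $Z$ runs through the densities from $\mathcal Q$. We claim that every chain $\mathcal H_0\subseteq\dots\subseteq\mathcal H_n$ satisfies

$$\mathbb E\Big(\sum_{k=1}^nd(\mathcal H_{k-1},\mathcal H_k)\,\Big|\,\mathcal H_0\Big)\le4\rho^2.\tag{14}$$

For each $k$ take a finite $\mathcal H_{k-1}$-measurable partition $(A_{kj})_j$ and densities $Z_{kj}$, and put

$$\xi_k=\sum_j\mathbb 1_{A_{kj}}\big(\mathbb E(Z_{kj}|\mathcal H_k)-\mathbb E(Z_{kj}|\mathcal H_{k-1})\big).$$

Each $d$ is an increasing limit of finite maxima. So it suffices to show that $S:=\mathbb E(\sum_k\xi_k^2|A)\le4\rho^2$ for every event $A\in\mathcal H_0$.

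Define random elements of a finite-dimensional subspace of $L_\infty$ by

$$f_k(\omega)=\sum_{i\le k}\sum_j\xi_i(\omega)\mathbb 1_{A_{ij}}(\omega)\,Z_{ij}.$$

Since $f_{k-1}$ is $\mathcal H_{k-1}$-measurable and $\mathbb E(\xi_k|\mathcal H_{k-1})=0$, inequality (13) gives

$$\mathbb E(\Psi(f_n)|A)\le2\rho^2+\tfrac12S+\tfrac12n\delta^2 .$$

For almost every $\omega$ we have $f(\omega)\le N(f)$ simultaneously for all $f$ in the subspace, as one sees by considering rational coefficients first. Therefore

$$S=\mathbb E\Big(\sum_{k,j}\xi_k\mathbb 1_{A_{kj}}Z_{kj}\,\Big|\,A\Big)\le\mathbb E(N(f_n)|A)\le\mathbb E(\Psi(f_n)|A).$$

Hence $S\le4\rho^2+n\delta^2$. Letting $m\to\infty$ proves (14).

*Step 3: definition of $v$.* Let $v(\mathcal G)$ be the essential supremum of the left sides of (14) over all finite chains with $\mathcal H_0=\mathcal G$. This family is directed upwards. Indeed, two chains may be given equal length, and for $A\in\mathcal G$ one can follow the first on $A$ and the second on $A^c$. So $v(\mathcal G')$ is the increasing limit of the values of a sequence of chains starting at $\mathcal G'$. Prefix $\mathcal G$ to these chains. Monotone convergence then gives (12). □

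**Theorem 4.5** (**Existence**) *Let the nonempty set $\mathcal Q$ have type 2, and let $v$ satisfy (12) for some constant $\Gamma$. Put $L=2\kappa^4$, $q=1+\frac12e^{-L\Gamma}$ and $p=q/(q-1)$. Then*

$$V(Y|\mathcal G):=\operatorname{ess\,inf}\big\{\mathbb E(MY|\mathcal G):\ M\ge0,\ \mathbb E(M|\mathcal G)=1,\ \mathbb E(M^q|\mathcal G)\le2-e^{-Lv(\mathcal G)}\big\}\tag{15}$$

*defines a positively homogeneous, $p$-bounded system, and*

$$V(Y|\mathcal G)\le\mathbb E_Q\big(V(Y|\mathcal G')\,\big|\,\mathcal G\big)\qquad\text{for all }\mathcal G\subseteq\mathcal G'\text{ and }Q\in\mathcal Q .\tag{16}$$

Inequality (16) is the submartingale condition (CA0) of [17], here valid under all models in $\mathcal Q$ at once.

**Proof.** The density $M=1$ is feasible. Properties (A1)–(A3) and homogeneity are immediate, and Hölder's inequality gives $p$-boundedness with $K=2^{1/q}$.

Fix $\mathcal G\subseteq\mathcal G'$ and $Q\in\mathcal Q$ with density $Z$. Write $v=v(\mathcal G)$, $v'=v(\mathcal G')$, and

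$$z=\frac{\mathbb E(Z|\mathcal G')}{\mathbb E(Z|\mathcal G)}\in[\kappa^{-1},\kappa],\qquad s=\mathbb E((z-1)^2|\mathcal G)\le\kappa^2\sigma_Z(\mathcal G,\mathcal G').$$

Since $\mathbb E(z|\mathcal G)=1$ and $1<q\le2$, Taylor's formula gives

$$\mathbb E(z^q|\mathcal G)\le1+(q-1)\kappa s,\qquad\mathbb E(q\log z|\mathcal G)\ge-\kappa^2s .$$

By (12), $-L\,\mathbb E(v'|\mathcal G)\ge-Lv+2\kappa^2s$. Jensen's inequality now yields

$$\mathbb E(z^qe^{-Lv'}|\mathcal G)\ge e^{-Lv+\kappa^2s}\ge e^{-Lv}+e^{-L\Gamma}\kappa^2s .$$

Since $2(q-1)=e^{-L\Gamma}$ and $\kappa\ge1$, it follows that

$$\mathbb E\big(z^q(2-e^{-Lv'})\,\big|\,\mathcal G\big)\le2-e^{-Lv}.$$

So if $M'$ is feasible in (15) for $\mathcal G'$, then $zM'$ is feasible for $\mathcal G$, and

$$V(Y|\mathcal G)\le\mathbb E\big(z\,\mathbb E(M'Y|\mathcal G')\,\big|\,\mathcal G\big).$$

Feasible densities $M'$ can be combined along sets in $\mathcal G'$. Hence $\mathbb E(M'Y|\mathcal G')$ decreases to $V(Y|\mathcal G')$ along a suitable sequence, and (16) follows. □

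### 4.3 Characterization and examples

**Theorem 4.6** (**Characterization**) *Let $T\ge2$, let $U$ be an acceptability functional with the Fatou property, and put $\mathcal Q=\mathcal Q(U)$. The following are equivalent.*

(i) *For some $p\in(1,\infty)$ there is a $p$-bounded multi-period functional satisfying (TC) and (IM) with $U_{T-1}=U$.*

(ii) *There are $q>1$ and $K$ such that $\mathbb E(M_R^q|B)\le K^q$ for all events $B$ and all $R\in\mathcal R_B(\mathcal Q)$.*

(iii) *The set $\mathcal Q$ has type 2.*

*In this case the functional in (i) can be taken to be a composition with last mapping (15).*

**Proof.** (i) ⇒ (ii). Let $R\in\mathcal R_B(\mathcal Q)$ and $\mathfrak F=\mathfrak F^{T-1}(\mathcal G_B)$. By (4), $R$ is the conditional distribution on $B$ of a model of $\mathcal A(\cdot\,;\mathfrak F)$. Apply (1) to $V=\mathcal A^{\mathfrak F}_{T-1}$. For some constant $c$ and all $Y$,

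$$-K\,\mathbb E(|Y|^p|B)^{1/p}\le V_B(Y)\le\mathbb E_RY+c .$$

Replace $Y$ by $-\lambda Y$ and let $\lambda\to\infty$. This gives $\mathbb E_RY\le K\,\mathbb E(|Y|^p|B)^{1/p}$, and (ii) follows by duality with $q=p/(p-1)$.

(ii) ⇒ (iii). Let $p=q/(q-1)$. By (10) and Hölder's inequality,

$$1-\operatorname{aff}(R)\le R(D_R)\le K\operatorname{aff}(R)^{1/p}.$$

The affinities are thus bounded away from zero, and Lemma 4.2 applies.

(iii) ⇒ (i). Let $V$ be the system (15). By the Fatou property, $|U(Y)-U(Y')|\le\kappa\,\mathbb E|Y-Y'|$, so Lemma 2.1 provides $Q_0\in\partial U(0)$. Put $\mathcal A_{T-1}=V$ and $\mathcal A_{T-2}(\cdot\,|\mathcal F_0)=U$. In all remaining cases put $\mathcal A_t(\cdot\,|\mathcal G)=\mathbb E_{Q_0}(\cdot\,|\mathcal G)$. Each factor is $p$-bounded, and hence so is the composition. It equals

$$\mathcal A(Y;\mathfrak F)=\begin{cases}U(V(Y|\mathcal F_{T-1}))&\text{if }\mathcal F_{T-2}\text{ is trivial},\\ \mathbb E_{Q_0}V(Y|\mathcal F_{T-1})&\text{otherwise.}\end{cases}$$

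By (16), $\mathbb E_QV(Y|\mathcal G)$ increases with $\mathcal G$ for every $Q\in\mathcal Q$. By the Fatou property, so does $U(V(Y|\mathcal G))$. Together with $U\le\mathbb E_{Q_0}$ this proves (IM). Finally, $V(Y|\mathcal F)=Y$ gives $U_{T-1}=U$. □

**Remark 4.7** Let $U=\inf_{Q\in\mathcal Q_0}\mathbb E_Q$ for a nonempty set $\mathcal Q_0$ of models. Then (i)–(iii) hold if and only if $\mathcal Q_0$ has type 2. Indeed, $\mathcal Q_0\subseteq\mathcal Q(U)$, and the proof of (iii) ⇒ (i) works with $\mathcal Q_0$ in place of $\mathcal Q$ and any $Q_0\in\mathcal Q_0$.

Condition (ii) also has a consequence for long horizons. If $\mathcal Q_0$ has type 2, the nested worst-case expectation of $Y$ over $\mathcal Q_0$ is at least $-K\|Y\|_p$ on every finite scenario tree, with $K$ and $p$ independent of the tree and its depth.

**Example 4.8** (*Finitely many models*)
Suppose that the densities satisfy the first condition of Definition 4.1 and have the form $Z=\langle\theta,\varphi\rangle$, where $\varphi$ is a bounded random vector and $|\theta|\le1$. Since $\mathbb E_\varepsilon|\sum_k\varepsilon_k\theta_k|^2\le n$ for predictable $\theta_k$, we have $\operatorname{Rad}_n\le\|\varphi\|_\infty\sqrt n$. Condition (12) holds with the explicit choice

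$$v(\mathcal G)=\mathbb E\big(|\varphi-\mathbb E(\varphi|\mathcal G)|^2\,\big|\,\mathcal G\big),\qquad\Gamma=\|\varphi\|_\infty^2 .$$

This covers $U=\min_{i\le m}\mathbb E_{Q_i}$ for $m\ge2$ distinct models whose densities are bounded above and away from zero: let $\varphi$ be the vector of densities. The two-period functional $U(V(Y|\mathcal F_1))$ is coherent, time consistent, information-monotone and finite on $L_p$. Neither factor is an expectation or an essential infimum.

If $\mathbb P$ is one of the $Q_i$, the example shows that [17, Proposition 4.11] does not hold as stated. Its proof uses the conjugate of the inner mapping at $\mathcal F_1$ where the conjugate at the trivial σ-field is required.

**Example 4.9** (*Smooth densities*)
Let $Z=f(\xi)$ with a fixed vector $\xi\in[0,1]^d$ of risk factors. Let $f$ range over all functions with values in a fixed compact subinterval of $(0,\infty)$ that satisfy $\mathbb Ef(\xi)=1$ and $|f(x)-f(y)|\le H|x-y|^a$, where $H$ and $a\in(0,1]$ are fixed. By Azuma's inequality, the centered process $x\mapsto n^{-1/2}\sum_k\varepsilon_kf_k(x)$ has subgaussian increments in the metric $H|x-y|^a$. The entropy integral of this metric is finite. Dudley's bound [15, Chapter 11] therefore gives type 2.

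**Example 4.10** (*Stress events*)
Let $\mathcal S$ be a family of events. For $S\in\mathcal S$ consider the model with density $(1+\mathbb 1_S)/(1+\mathbb P(S))$, which doubles the odds of $S$. Let $d$ be the supremum of the depths of complete binary trees of questions "$\omega\in S$?" in which every sequence of answers has positive probability. This is the Littlestone dimension, with the states as hypotheses. *The set of these models has type 2 if and only if $d<\infty$.*

If $n\le d$, use a tree of depth $n$ in (9) and evaluate each sum where $\mathbb 1_{S_k}=(1+e_k)/2$ for all $k$. This gives $\operatorname{Rad}_n\ge n/4$.

Conversely, Alon et al. [1] proved that a binary class of Littlestone dimension $d$ has sequential Rademacher complexity at most $c\sqrt{(d+1)n}$, with an absolute constant $c$. For a given tree, apply this to the atoms generated by its finitely many events. It bounds (9) with the indicators $\mathbb 1_S$ in place of the densities. The constant terms of the densities contribute zero on average. The factors $1/(1+\mathbb P(S))\le1$ can be raised to 1 by backward induction, because the optimal value of the remaining steps is a convex function of the partial sum.

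For example, any family of disjoint stress events has $d\le1$. For the threshold events $\{\xi\le x\}$ of a continuously distributed $\xi$, bisection gives infinite depth within every event. By Proposition 4.3, the worst-case expectation over these models cannot occur as $U_{T-1}$ if $U_T$ has the Lebesgue property.

**Example 4.11** (*Version-independent functionals*)
Let $U$ be coherent, have the Fatou property, be version-independent under $\mathbb P$, and differ from $\mathbb E$. The average value-at-risk of a level below 1 is an example. Then $\mathcal Q(U)$ contains a nonconstant density $Z$ and all densities with the same distribution. Choose $0<a<b$ such that $\{Z\le a\}$ and $\{Z\ge b\}$ are events.

Given an event $C$, take sufficiently small disjoint events $B_e\subseteq C$, $e\in\{-1,1\}^n$. There are copies $Z_k$ of $Z$ with $Z_k\ge b$ on $B_e$ if $e_k=1$, and $Z_k\le a$ on $B_e$ if $e_k=-1$. Since $\mathbb E(Z_k|C)\le1/\mathbb P(C)$, the conditional densities give the average in (9) a value of at least $n(b-a)\mathbb P(C)/2$. So $\mathcal Q(U)$ has type 2 on no event.

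By Proposition 4.3, $U$ cannot occur as $U_{T-1}$ if $U_T$ has the Lebesgue property, even if the last mapping is not version-independent. This agrees with the result of [13] for distortion functionals.
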